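# Resolvability Region of Discrete Memoryless Multiple Access Channels with Arbitrary Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation, in variational distance, of the outputs of a discrete memoryless multiple access channel (MAC) with two senders. Each sender generates its input from its own uniform random number, and the output of every pair of independent inputs has to be approximated. We ask how much of one sender's randomness can be replaced by that of the other. The answer is all or none. A sender needs a rate equal to its single-user capacity, unless its input can be fixed to one letter without shrinking the convex hull of the output distributions. We determine the resolvability region of every such MAC. It has no sum-rate constraint and need not be convex. Outside it the worst-case error is asymptotically at least $1/4$. We also characterize the channels for which this error tends to one everywhere outside the region. The binary adder channel is not among them: on an open set of rates its error tends to exactly $1/4$.

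## I. Introduction

In 1993, Han and Verdú [2] asked how many random bits are needed to approximate the output of a channel for an arbitrary input. For a discrete memoryless channel the required rate is the capacity. Their lower bound is tied to the identification codes of Ahlswede and Dueck [1]: there are too many well separated outputs for a small random number to reach them all.

Steinberg [3] defined the corresponding region for multiple access channels (MACs) and derived inner and outer bounds on it. Oohama [4] introduced a variant in which the first input, the second input, or both are replaced, and used it to bound the identification capacity region. For one fixed i.i.d. output, the region was determined by Frey, Bjelaković and Stańczak [5], and cooperating encoders were studied in [6]. The region of [5] is convex and has a sum-rate constraint, so the randomness of one sender can be traded for that of the other.

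In this paper we ask whether such a trade remains possible when all independent inputs must be handled, as in [3] and [4]. Oohama approximates each input by sampling from it, but his definitions allow any inputs of the prescribed resolutions. One sender could take over part of the other's task, or the two could exchange tasks. Counting the available pairs of inputs does not decide the question, because that count sees only the larger of the two rates.

We answer the question for every discrete memoryless MAC with two senders. Either a sender can be fixed to one letter, or it needs its full single-user capacity however large the other rate is. We also show that the strong converse can fail, and that it fails only when the senders can exchange tasks. Finally, we determine the region for Oohama's variant on these channels. We know of no earlier evaluation of Steinberg's region for all discrete memoryless MACs, nor of a characterization of its strong converse.

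Achievability of the region follows from known soft covering estimates, so the main work is the converse. We first show that, in any simulation of a sparse random codebook, one of the two simulating inputs determines the codeword up to a short list. We then attach a short random tag to each codeword. The tags turn any reassignment of the two codebooks into a single-letter identity for the channel.

## II. Resolvability for Multiple Access Channels

Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite sets, let $W(z|x,y)$ be a MAC, and let $W^n$ be its memoryless extension. Logarithms are natural, and $[q]=\{1,\dots,q\}$. We use
$$d(P,Q)=\tfrac12\sum_z|P(z)-Q(z)|,$$
which is half the distance used in [4].

The *response* of $(P_{X^n},P_{Y^n})$ is the output law $P_{X^n}P_{Y^n}W^n$ under independent inputs. An *$M$-type* is the law of a function of a uniform random variable on $[M]$. We write $\iota(X;Z)=\log[P_{Z|X}(Z|X)/P_Z(Z)]$ for the information density.

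**Definition 1.** For $R_1,R_2\ge0$ put $M_i=\lceil e^{nR_i}\rceil$ and
$$\Delta_n(R_1,R_2)=\sup_{P_{X^n},P_{Y^n}}\ \min_{\tilde P_{X^n},\tilde P_{Y^n}}d\big(P_{X^n}P_{Y^n}W^n,\ \tilde P_{X^n}\tilde P_{Y^n}W^n\big),\tag{1}$$
where $\tilde P_{X^n}$ ranges over $M_1$-types and $\tilde P_{Y^n}$ over $M_2$-types. The *resolvability region* $\mathcal R(W)$ is the closure of the set of pairs with $\Delta_n\to0$. The *strong converse* holds if $\Delta_n\to1$ at every pair outside $\mathcal R(W)$.

**Definition 2.** The single-user capacities are
$$C_1=\max_{y}\max_{P_X}I(X;Z|Y=y),\qquad C_2=\max_{x}\max_{P_Y}I(Y;Z|X=x).$$
When they are equal we write $C$ for both. The symmetric capacity $C_{\rm s}$ is the largest $r$ such that $(r,r)$ lies in the average-error transmission capacity region. Thus $C_{\rm s}\le\min\{C_1,C_2\}$.

Besides the ordinary coding theorems, we use two known results.

**Theorem A** (Han and Verdú [2]; in this form Hayashi [7]). Let $V$ be a channel between finite sets, with input $X\sim P$ and output $Z$. For every positive integer $M$ and real $\gamma$ there is an $M$-type $\tilde P$ with
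$$d(PV,\tilde PV)\le\Pr\{\iota(X;Z)>\gamma\}+\tfrac12\sqrt{e^{\gamma}/M}.$$

**Theorem B** (Dueck [8], Ahlswede [9]). Let $r>C_{\rm s}$. Among codes for $W^n$ with $\lceil e^{nr}\rceil$ messages per sender, the largest average probability of decoding both messages correctly tends to zero.

## III. Main Results

### A. Definitions of Channel Classes and Their Properties

Every definition and statement below has a counterpart with the senders interchanged, which we use freely.

**Definition 3.** Sender 1 is *dispensable* if there are a letter $a_0\in\mathcal X$ and a stochastic matrix $\chi$ such that
$$W(\cdot|x,y)=\sum_b\chi(b|x,y)\,W(\cdot|a_0,b)\quad\text{for all }x,y.\tag{2}$$
The channel is *exchangeable* if there are stochastic matrices $\phi$ from $\mathcal Y$ to $\mathcal X$ and $\psi$ from $\mathcal X$ to $\mathcal Y$ such that
$$W(\cdot|x,y)=\sum_{a,b}\phi(a|y)\,\psi(b|x)\,W(\cdot|a,b)\quad\text{for all }x,y.\tag{3}$$
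It is *exceptional* if it is exchangeable and neither sender is dispensable.

Let $\mathcal F_1\subseteq\mathbb R^{\mathcal X}$ be the span of the functions $x\mapsto W(z|x,y)$. Let $\mathcal F_2\subseteq\mathbb R^{\mathcal Y}$ be the span of the functions $y\mapsto W(z|x,y)$. Both contain the constants.

**Property 1.**

a) Suppose that a law $p$ and a stochastic matrix $\chi$ satisfy $W(\cdot|x,y)=\sum_{a,b}p(a)\chi(b|x,y)W(\cdot|a,b)$ for all $x,y$. Then sender 1 is dispensable.

b) If $C_1=0$, sender 1 is dispensable. If sender 1 is dispensable, then $C_1\le C_2$.

c) If $W$ is exchangeable, then $C_1=C_2$, $\dim\mathcal F_1=\dim\mathcal F_2$, and either both senders are dispensable or neither is.

The proof is in Appendix A.

### B. Statement of Results

We begin with upper and lower bounds on $\Delta_n=\Delta_n(R_1,R_2)$.

**Proposition 1.** Let $R_2>C_2$.

a) If $R_1>C_1$, or if sender 1 is dispensable, then $\Delta_n\to0$.

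b) If $W$ is exchangeable and $R_1>C_{\rm s}$, then $\limsup\Delta_n\le1/2$.

**Proposition 2.**

a) If $\max\{R_1,R_2\}<\max\{C_1,C_2\}$, then $\Delta_n\to1$.

b) If $R_1<C_1$, sender 1 is not dispensable, and $W$ is not exchangeable, then $\Delta_n\to1$.

c) If $R_1<C_{\rm s}$ and sender 1 is not dispensable, then $\Delta_n\to1$.

d) If $W$ is exceptional and $R_1<C$, then $\liminf\Delta_n\ge1/4$.

In parts b) to d), $R_2$ is arbitrary. The two propositions yield the following theorems.

**Theorem 1.** For every discrete memoryless MAC with two senders, $\mathcal R(W)$ consists of the nonnegative pairs given by the following table.

| Dispensable senders | Condition on $(R_1,R_2)$ |
|---|---|
| neither | $R_1\ge C_1$ and $R_2\ge C_2$ |
| only sender 1 | $R_2\ge C_2$ |
| only sender 2 | $R_1\ge C_1$ |
| both | $\max\{R_1,R_2\}\ge C$ |

At every pair outside $\mathcal R(W)$, $\liminf\Delta_n\ge1/4$.

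**Theorem 2.** The strong converse fails if and only if $W$ is exceptional and $C_{\rm s}<C$. Moreover, for exceptional $W$:

a) If $\max\{R_1,R_2\}<C$ or $\min\{R_1,R_2\}<C_{\rm s}$, then $\Delta_n\to1$.

b) If $C_{\rm s}<\min\{R_1,R_2\}<C<\max\{R_1,R_2\}$, then
$$\tfrac14\le\liminf\Delta_n\le\limsup\Delta_n\le\tfrac12 .$$

We do not determine the limit in part b) for every exceptional channel. However, neither constant can be improved.

**Proposition 3.**

a) Let $W$ be the binary adder channel, $Z=X+Y\in\{0,1,2\}$, and let $R_2>\log2$. Then
$$\lim_{n\to\infty}\Delta_n=\begin{cases}1,&R_1<\frac34\log2,\\[2pt] 1/4,&\frac34\log2<R_1<\log2,\\[2pt] 0,&R_1>\log2.\end{cases}$$

b) For every $\varepsilon>0$ there are an exceptional channel and rates as in Theorem 2 b) with $\liminf\Delta_n\ge1/2-\varepsilon$.

**Example.** Let the inputs be binary. Let the output be $X\oplus Y$ with probability $1-\varepsilon$ and the pair $(X,Y)$ with probability $\varepsilon$. Then $C=\log2$. For $\varepsilon=0$ both senders are dispensable, and the region is the nonconvex set $\max\{R_1,R_2\}\ge\log2$. For every $\varepsilon>0$ neither is dispensable, and the region is $\min\{R_1,R_2\}\ge\log2$.

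### C. Results for Oohama's Criterion

In [4], the response $Q$ of $(P_{X^n},P_{Y^n})$ is compared with
$$\tilde Q^{(1)}=\tilde P_{X^n}P_{Y^n}W^n,\qquad\tilde Q^{(2)}=P_{X^n}\tilde P_{Y^n}W^n,\qquad\tilde Q^{(3)}=\tilde P_{X^n}\tilde P_{Y^n}W^n.$$
The converse for identification proved there needs only one of the three to be close to $Q$. Define $\Delta_n^\circ$ as in (1), using the smallest of the three distances.

**Theorem 3.** If $R_1>C_1$ or $R_2>C_2$, then $\Delta_n^\circ\to0$. If $R_1<C_1$ and $R_2<C_2$, then $\liminf\Delta_n^\circ\ge1/4$.

The outer bound of [4] excludes a rate pair by showing that an upper bound on $\Delta^\circ_n$ tends to zero. For memoryless channels, no sharper estimate can make this happen in $[0,C_1)\times[0,C_2)$.

## IV. Proof of Results

We first state two general lemmas. We then construct inputs that are hard to approximate, and use them to prove the results.

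### A. Sparse Random Codebooks

**Lemma 1.** Let $n\ge3$, and let $V$ be a channel from $\mathcal A\times\mathcal B$ to $\mathcal Z^n$ with $|\mathcal A||\mathcal B|\le e^{\kappa n}$. Let $D_j\subseteq\mathcal Z^n$, $j\in\mathcal J$, be finitely many independent random sets, where $0\notin\mathcal J$ and
$$\sum_j\Pr\{z\in D_j\}\le1/n\quad\text{for every }z\in\mathcal Z^n.\tag{4}$$
With probability at least $1-e^{-n^3}$, their realization has the following property.

Let $A,B$ be any independent inputs of $V$, with output $\tilde Z$. Let $J\in\mathcal J\cup\{0\}$ be any random variable on the same space such that $\tilde Z\in D_J$ whenever $J\ne0$. Then there are lists $\mathcal L_1(a),\mathcal L_2(b)\subseteq\mathcal J$, each of size at most $2n^5$, with
$$\Pr\{J\ne0,\ J\notin\mathcal L_1(A)\cup\mathcal L_2(B)\}\le2(\kappa+3)/n.$$

For noiseless addition in a group, Lemma 1 is related to Mrazović's theorem that a random set does not correlate with large sumsets [10]. It is also related to the bipartite Ramsey argument used in [11] to show that a source is far from all sumset sources. Here the channel is arbitrary and the inputs need not have large entropy.

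The next lemma is a form of the wringing technique of [8], [9], which we prove by the standard density increment argument.

**Lemma 2.** Let $A_1,\dots,A_h$ be independent random variables with finite ranges. Let $E$ be an event of positive probability, and let $0<\eta<1$. There is an event $E^*\subseteq E$ with $\Pr(E^*)\ge\Pr(E)^{1/\eta}$ and the following property. For all functions $f_1,\dots,f_h$, the law of $(f_1(A_1),\dots,f_h(A_h))$ given $E^*$ exceeds some product law by at most $\eta$ at each point.

Both lemmas are proved in Appendix B.

### B. Construction of Test Inputs

**Definition 4.** Fix an integer $q\ge1$, rates $r_1,r_2>0$, and sets $\mathcal E_1,\mathcal E_2\subseteq[q]^2$. Put
$$m=\lceil\sqrt n\,\rceil,\qquad N=q\lceil\exp(n^{1/4})\rceil,\qquad K_i=\lceil e^{nr_i}\rceil.$$
A *mode code* consists, for each large $n$, of message sets $\mathcal U_i$ of size $nNK_i$, encoders
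$$f_1:[q]\times\mathcal U_1\to\mathcal X^{n-m},\qquad f_2:[q]\times\mathcal U_2\to\mathcal Y^{n-m},$$
and decoders $g_i:\mathcal Z^{n-m}\to\mathcal U_i$. The first argument of an encoder is its *mode*. For each pair of modes in $\mathcal E_i$ and independent uniform messages, $g_i$ must recover the message of sender $i$ with probability tending to one.

Since $(n-m)^{-1}\log|\mathcal U_i|\to r_i$, ordinary coding theorems supply mode codes. Let $y^*$ attain $C_1$ and let $x^*$ attain $C_2$. We use three codes.

- The *one-sender code* has $q=1$, $r_1<C_1$, $\mathcal E_1=[1]^2$ and $\mathcal E_2=\emptyset$. Sender 2 always sends $y^*$.
- The *two-sender code* has $q=1$, $r_1=r_2<C_{\rm s}$ and $\mathcal E_1=\mathcal E_2=[1]^2$.
- The *on-off code* has $q=2$, $r_i<C_i$, $\mathcal E_1=\{(1,2)\}$ and $\mathcal E_2=\{(2,1)\}$. In mode 1 a sender uses a good single-user code. In mode 2 it sends the constant letter $x^*$ or $y^*$.

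Given a mode code, take disjoint sets $\mathcal T_1,\mathcal T_2$ of $N$ *tags* each. In each set assign every mode to $N/q$ tags. Let $\mathcal J_i=\mathcal T_i\times[K_i]$ be the set of *indices* of sender $i$. The tag of an index is its first component.

Draw independently and uniformly:

- a word $c(t)\in\mathcal X^m$ for each $t\in\mathcal T_1$;
- a word $c(t)\in\mathcal Y^m$ for each $t\in\mathcal T_2$;
- a message $u(j)\in\mathcal U_i$ for each $j\in\mathcal J_i$.

If $j\in\mathcal J_i$ has tag $t$ and $t$ has mode $\mu$, the codeword of $j$ is $c(t)$ followed by $f_i(\mu,u(j))$. The *test inputs* $X^n,Y^n$ are the codewords of independent uniform indices $J_1,J_2$. Their tags are $T_1,T_2$, and the output is $Z^n$. Let $F_i$ be the event that the pair of modes lies in $\mathcal E_i$.

For $j\in\mathcal J_i$, let $D_j$ be the set of output sequences whose last $n-m$ letters are decoded by $g_i$ as $u(j)$. For each $i$ these sets are independent and satisfy (4).

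If $C_1>0$, we also define sets for the tags of sender 1. Under independent uniform input letters, $I_1=I(X;Z|Y)$ is positive. Put $\bar W(z|y)=|\mathcal X|^{-1}\sum_xW(z|x,y)$. For $t\in\mathcal T_1$, let $D_t$ be the set of $z\in\mathcal Z^n$ such that, for some $t'\in\mathcal T_2$,
$$\prod_{k\le m}W(z_k|c_k(t),c_k(t'))>e^{mI_1/2}\prod_{k\le m}\bar W(z_k|c_k(t')).$$
Given the tag words of sender 2, these sets are independent. Markov's inequality bounds the sum in (4) by $N^2e^{-mI_1/2}$, which is at most $1/n$ for large $n$. If $C_2>0$, define $D_t$ for $t\in\mathcal T_2$ in the same way.

With probability tending to one, the drawing satisfies the following conditions.

**(T1)** The conclusion of Lemma 1, with $V=W^n$, holds for each of the at most four families of sets just defined.

**(T2)** $\Pr\{F_i,\ Z^n\notin D_{J_i}\}=o(1)$. If $C_i>0$, also $\Pr\{Z^n\notin D_{T_i}\}=o(1)$.

**(T3)** Let $t,\bar t\in\mathcal T_i$ and $t',\bar t'\in\mathcal T_{i'}$ be four distinct tags, where $i=i'$ is allowed. The fraction of $k\le m$ with $c_k(t)=c_k(\bar t)$ and $c_k(t')=c_k(\bar t')$ is at most $(d_id_{i'})^{-1}+n^{-1/10}$, where $d_1=|\mathcal X|$ and $d_2=|\mathcal Y|$.

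Condition (T1) follows from Lemma 1. Averaged over the drawing, the probabilities in (T2) tend to zero by Definition 4 and the law of large numbers, so Markov's inequality gives (T2). By Hoeffding's inequality, (T3) fails with probability at most $(2N)^4\exp(-2n^{3/10})$. For each large $n$ we fix a drawing that satisfies all three conditions.

Let $Q$ be the response of the test inputs. Let $A\in\mathcal X^n$ and $B\in\mathcal Y^n$ be independent, with laws attaining the minimum in (1) for $Q$, and let $\tilde Z^n$ be their output. Couple $Z^n$ and $\tilde Z^n$ maximally. Generate $(J_1,J_2)$ from its conditional law given $Z^n$, and $(A,B)$ from its conditional law given $\tilde Z^n$. With $G=\{Z^n=\tilde Z^n\}$ we have
$$\Delta_n\ge1-\Pr(G).$$

Apply (T1) to the variable that equals $J_i$ on $G\cap\{Z^n\in D_{J_i}\}$ and $0$ elsewhere. Do the same for $T_i$ when $C_i>0$. For each $a$, merge the resulting lists and add the tag of every listed index. Do the same for each $b$. This gives lists $\mathcal L_1(a),\mathcal L_2(b)$ of size at most $n^6$ for large $n$.

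We say that $A$ *carries* the elements of $\mathcal L_1(A)$, and that $B$ carries those of $\mathcal L_2(B)$. An input that carries an index also carries its tag. An event is *negligible* if its probability tends to zero. We have three facts.

**(L1)** On $G\cap F_i$, outside a negligible event, $A$ or $B$ carries $J_i$.

**(L2)** If $C_i>0$, then on $G$, outside a negligible event, $A$ or $B$ carries $T_i$.

**(L3)** If $R_1<r_i$, the event that $A$ carries $J_i$ is negligible. The same holds for $B$ if $R_2<r_i$.

The first two follow from (T1) and (T2). For the third, $A$ takes at most $M_1$ values. Its lists therefore contain at most $M_1n^6$ indices in total, while $J_i$ is uniform on at least $e^{nr_i}$ indices.

The next lemma is the core of the converse. Its proof is in Appendix C.

**Lemma 3.**

a) If sender 1 is not dispensable, then $G\cap\{B\text{ carries }T_1\text{ and }T_2\}$ is negligible.

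b) If $W$ is not exchangeable, then $G\cap\{B\text{ carries }T_1,\ A\text{ carries }T_2\}$ is negligible.

c) If $W$ is exceptional, there are maps $\tau_1,\tau_2$ into $\mathcal T_1\cup\mathcal T_2$ with the following property. On $G$, outside a negligible event, $\{T_1,T_2\}=\{\tau_1(A),\tau_2(B)\}$ and $B$ does not carry $\tau_1(A)$.

### C. Proofs of Propositions and Theorems

*Proof of Proposition 1:* In this proof $X^n,Y^n$ are arbitrary independent inputs with response $Q$. All estimates are uniform in their laws.

Let $Q_y^*$ be the capacity-achieving output law of $W(\cdot|\cdot,y)$, so that $D(W(\cdot|x,y)\|Q_y^*)\le C_1$ for all $x,y$. Put
$$\Lambda=\sum_{k=1}^n\log\frac{W(Z_k|X_k,Y_k)}{Q^*_{Y_k}(Z_k)}.$$
Summing first over $x^n$ gives $\mathsf E\,e^{\iota(X^n;Z^n)-\Lambda}\le1$. Given the inputs, $\Lambda$ has mean at most $nC_1$ and variance $O(n)$. The inequalities of Markov and Chebyshev give
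$$\Pr\{\iota(X^n;Z^n)>nr\}\to0\quad\text{for every }r>C_1.\tag{5}$$
By Theorem A, whenever $R_i>C_i$, the input of sender $i$ can therefore be replaced by an $M_i$-type at a cost $o(1)$, whatever the other input is.

Now let $R_2>C_2$ and $r<R_1$. Apply Theorem A to the first input, and then replace the second. We obtain types whose response $\tilde Q$ satisfies
$$d(Q,\tilde Q)\le\Pr\{\iota(X^n;Z^n)>nr\}+o(1).\tag{6}$$

a) If $R_1>C_1$, combine (5) and (6). If sender 1 is dispensable, (2) shows that $Q$ is also the response of the constant input $(a_0,\dots,a_0)$ and some second input. A constant is an $M_1$-type, so only the second input needs to be replaced.

b) Take $C_{\rm s}<r'<r<R_1$. Pass $Y^n$ through $\phi^n$ to obtain $\hat X^n$, and pass $X^n$ independently through $\psi^n$ to obtain $\hat Y^n$. Let $Z^n$ be the output of the independent inputs $\hat X^n,\hat Y^n$. By (3), $(X^n,Y^n,Z^n)$ has its original law. Put
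$$\delta_n=\Pr\{\iota(\hat X^n;Z^n)>nr,\ \iota(X^n;Z^n)>nr\}.$$

Draw $\lceil e^{nr'}\rceil$ codewords for sender 1 from the law of $\hat X^n$. Draw as many words from the law of $X^n$, and let sender 2 use their random images under $\psi^n$. Decode each message as the unique drawn word whose information density with the output exceeds $nr$. A word that was not sent passes this test with probability at most $e^{-nr}$. Both messages are therefore correct with probability at least $\delta_n-2\lceil e^{nr'}\rceil e^{-nr}$. Some fixed pair of codebooks does as well, so Theorem B gives $\delta_n\to0$.

Hence one of the two events defining $\delta_n$ has probability at most $1/2+o(1)$. Apply (6) to the corresponding pair, $(\hat X^n,\hat Y^n)$ or $(X^n,Y^n)$. Both have response $Q$. ∎

*Proof of Proposition 2:*

a) We may assume $C_1\ge C_2$. Use the one-sender code with $\max\{R_1,R_2\}<r_1<C_1$. Facts (L1) and (L3) give $\Pr(G)\to0$.

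b) If $C_2=0$, the output does not depend on the second input. Then $\Delta_n(R_1,R_2)=\Delta_n(R_1,0)$, and part a) applies.

Otherwise use the one-sender code with $R_1<r_1<C_1$. On $G$, outside a negligible event, $B$ carries $J_1$ by (L1) and (L3), and so it carries $T_1$. By (L2), $A$ or $B$ carries $T_2$. Lemma 3 a) and b) make both alternatives negligible. Hence $\Pr(G)\to0$.

c) Use the two-sender code with $R_1<r_1=r_2<C_{\rm s}$. On $G$, outside a negligible event, $B$ carries both indices and hence both tags. Lemma 3 a) gives $\Pr(G)\to0$.

d) We first derive a bound for any mode code with $R_1<\min\{r_1,r_2\}$. Take the maps of Lemma 3 c). Call an outcome *straight* if $(\tau_1(A),\tau_2(B))=(T_1,T_2)$, and *crossed* if $(\tau_1(A),\tau_2(B))=(T_2,T_1)$.

Outside a negligible event, every outcome in $G$ is straight or crossed, and on $G\cap F_i$ the input $B$ carries $T_i$. Since $B$ does not carry $\tau_1(A)$, outcomes in $G\cap F_1$ are not straight and outcomes in $G\cap F_2$ are not crossed.

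Let $\alpha_\mu$ and $\alpha'_\mu$ be the probabilities that $\tau_1(A)$ has mode $\mu$ and lies in $\mathcal T_1$ and in $\mathcal T_2$, respectively. Let $\beta_\mu$ and $\beta'_\mu$ be the probabilities that $\tau_2(B)$ has mode $\mu$ and lies in $\mathcal T_2$ and in $\mathcal T_1$, respectively. The inputs $A,B$ are independent, and each pair of modes of $(T_1,T_2)$ has probability $q^{-2}$. Hence
$$\Pr(G)\le\sum_{(\mu,\nu)\notin\mathcal E_1}\min\{\alpha_\mu\beta_\nu,q^{-2}\}+\sum_{(\mu,\nu)\notin\mathcal E_2}\min\{\beta'_\mu\alpha'_\nu,q^{-2}\}+o(1).\tag{7}$$
Put
$$\theta=\Big(\sum_{\mu,\nu}\alpha_\mu\beta_\nu\Big)^{1/2},\qquad\theta'=\Big(\sum_{\mu,\nu}\beta'_\mu\alpha'_\nu\Big)^{1/2}.$$
The inequality of arithmetic and geometric means gives $\theta+\theta'\le1$.

Now take the on-off code with $R_1<r_1=r_2<C$. The first sum in (7) is at most $\theta^2$. It consists of the two terms with $\mu=\nu$ and one other term. Since $\min\{v,1/4\}\le\sqrt v/2$, it is also at most
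$$\tfrac12\big(\sqrt{\alpha_1\beta_1}+\sqrt{\alpha_2\beta_2}\big)+\tfrac14\le\tfrac\theta2+\tfrac14 .$$
The second sum obeys the same bounds with $\theta'$. By symmetry assume $\theta'\le\theta$, so that $\theta'^2\le\theta'/2$. Then
$$\Pr(G)\le\tfrac\theta2+\tfrac14+\tfrac{\theta'}2+o(1)\le\tfrac34+o(1).\qquad∎$$

*Proof of Theorems 1 and 2:* If both senders are dispensable, then $C_1=C_2$ by Property 1 b), so the table is well defined. The tabulated region is closed. By Proposition 1 a), $\Delta_n\to0$ on a dense subset of it.

Take a pair outside the tabulated region. There are four cases.

- If both senders are dispensable, Proposition 2 a) gives $\Delta_n\to1$.
- If exactly one is dispensable, $W$ is not exchangeable by Property 1 c). Proposition 2 b), applied to the other sender, gives $\Delta_n\to1$.
- If neither is dispensable and $W$ is not exchangeable, Proposition 2 b) gives $\Delta_n\to1$.
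- If $W$ is exceptional, then $\min\{R_1,R_2\}<C$, and Proposition 2 d) gives $\liminf\Delta_n\ge1/4$.

This proves Theorem 1, and the strong converse for channels that are not exceptional.

Theorem 2 a) follows from Proposition 2 a) and c). It covers all pairs outside the region when $C_{\rm s}=C$. Theorem 2 b) follows from Propositions 1 b) and 2 d). It refutes the strong converse when $C_{\rm s}<C$. ∎

*Proof of Proposition 3:*

a) The adder channel is symmetric in its inputs, and fixing one input leaves only two of the three outputs. It is therefore exceptional. It has $C=\log2$ and $C_{\rm s}=\frac34\log2$. It remains to prove $\limsup\Delta_n\le1/4$ for $R_1>C_{\rm s}$.

Take $C_{\rm s}<r<R_1$ and any sequence of independent inputs, with responses $Q$. We claim that $E=\{Q(Z^n)<e^{-2nr}\}$ is negligible.

Suppose instead that $\Pr(E)\ge\delta>0$ for infinitely many $n$. Apply Lemma 2 to $X^n,Y^n$ with $\eta=1/\log n$. Given $E^*$, each pair $(X_k,Y_k)$ is within $4\eta$ of a product law. A sum of two independent bits has entropy at most $\frac32\log2$, so
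$$H(Z^n|E^*)\le\tfrac32n\log2+o(n).$$
On the other hand, given $E^*$, each output has probability at most $e^{-2nr}/\Pr(E^*)$. Hence $H(Z^n|E^*)\ge2nr-O(\log n)$. This contradiction proves the claim.

For this channel, $\iota(X^n;Z^n)=\log[P_{Y^n}(Y^n)/Q(Z^n)]$ and $Q(Z^n)\ge P_{X^n}(X^n)P_{Y^n}(Y^n)$. Outside $E$, the inequality $\iota(X^n;Z^n)>nr$ therefore implies
$$P_{X^n}(X^n)<e^{-nr}<P_{Y^n}(Y^n).$$
Put $p=\Pr\{P_{X^n}(X^n)<e^{-nr}\}$ and $p'=\Pr\{P_{Y^n}(Y^n)<e^{-nr}\}$. By (6), the error $p(1-p')+o(1)$ is attainable. After exchanging the inputs, so is $p'(1-p)+o(1)$. The product of the two main terms is at most $1/16$, so one of them is at most $1/4$.

b) Let $H$ be a Hadamard matrix of order $q\ge2$, and let $\mathcal X=\mathcal Y=\{1,2\}\times[q]\times[q^2+1]$. If the two input letters have the same first component, the output is an erasure. If they are $(1,\mu,v)$ and $(2,\nu,w)$, in either order, the output is $(\mu,\nu,v)$ when $H_{\mu\nu}=1$ and $(\mu,\nu,w)$ when $H_{\mu\nu}=-1$.

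This deterministic channel is symmetric in its inputs, and fixing one input excludes some outputs. So it is exceptional. Moreover,
$$C_{\rm s}\le\tfrac12\log(q^4+q^2+1)<\log(q^2+1)\le C.$$
Take $C_{\rm s}<R_1<r_1=r_2<\log(q^2+1)$ and $R_2>C$. In mode $\mu$, let sender $i$ use the letters $(i,\mu,\cdot)$ and write its message in the third components. This is a mode code with $\mathcal E_1=\{H_{\mu\nu}=1\}$ and $\mathcal E_2=\{H_{\mu\nu}=-1\}$.

The all-ones matrix has operator norm $q$, and $H$ has norm $\sqrt q$. The first sum in (7) is thus at most
$$\frac1q\sum_{\mu,\nu}\frac{1-H_{\mu\nu}}2\sqrt{\alpha_\mu\beta_\nu}\le\frac\theta2\big(1+q^{-1/2}\big).$$
The second sum has the same bound with $\theta'$. Hence $\liminf\Delta_n\ge\frac12(1-q^{-1/2})$. Take $q$ to be a large power of two. ∎

*Proof of Theorem 3:* The first statement was shown after (5). For the second, we may assume $C_1\le C_2$. Use the on-off code with
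$$R_1<r_1<C_1,\qquad\max\{R_1,R_2\}<r_2<C_2.$$
For $\tilde Q^{(3)}$, facts (L1) and (L3) show that $G\cap F_2$ is negligible. Since $\Pr(F_2)=1/4$, the distance is at least $1/4-o(1)$.

For $\tilde Q^{(1)}$, consider the channel $V(z|a)=\sum_yP_{Y^n}(y)W^n(z|a,y)$, whose second input set is a single point. It depends only on the codewords of sender 2, which are independent of the sets $D_j$, $j\in\mathcal J_1$. We may therefore add to (T1) the conclusion of Lemma 1 for this channel and family.

Couple $Q$ and $\tilde Q^{(1)}$ as before. On $G\cap F_1$, outside a negligible event, $J_1$ lies in a fixed set of at most $2n^5(M_1+1)$ indices. Since $R_1<r_1$, the event $G\cap F_1$ is negligible, and the distance is at least $1/4-o(1)$.

The same argument treats $\tilde Q^{(2)}$. All conditions on the drawing hold together with probability tending to one, so one pair of test inputs defeats all three approximations. ∎

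## Appendix

### A. Proof of Property 1

a) Fix $a_0$ with $p(a_0)>0$. Let $W(\cdot|x,y)$ be an extreme point of the convex hull of all the laws $W(\cdot|a,b)$. Every law with positive weight in its representation must equal it. So it equals $W(\cdot|a_0,b)$ for some $b$. Thus the laws $W(\cdot|a_0,b)$ generate the whole convex hull, which is (2).

b) If $C_1=0$, then $W$ does not depend on $x$, and (2) holds. If (2) holds, then for fixed $y$ the channel $W(\cdot|\cdot,y)$ is a stochastic map followed by $W(\cdot|a_0,\cdot)$. Data processing gives $C_1\le C_2$.

c) For fixed $y$, (3) expresses $W(\cdot|\cdot,y)$ as $\psi$ followed by a mixture of the channels $W(\cdot|a,\cdot)$. Data processing and the convexity of capacity in the channel give $C_1\le C_2$. The same representation shows that $\mathcal F_1$ lies in a linear image of $\mathcal F_2$, so $\dim\mathcal F_1\le\dim\mathcal F_2$. The reverse inequalities follow by symmetry.

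If (2) also holds, substituting (3) into it gives
$$W(\cdot|x,y)=\sum_{a',b'}\psi(b'|a_0)\Big[\sum_b\chi(b|x,y)\phi(a'|b)\Big]W(\cdot|a',b').$$
By part a) with the senders interchanged, sender 2 is dispensable. ∎

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Put $L=n^2$.

*Step 1 (A property of the random sets):* For $\mathbf a\in\mathcal A^L$ and $\mathbf b\in\mathcal B^L$, put
$$\Phi(\mathbf a,\mathbf b)=\sum_j\min\Big\{1,\sum_{k,l\le L}V(D_j|a_k,b_l)\Big\}.$$
This is a sum of independent variables in $[0,1]$. By (4), its mean is at most $L^2/n=n^3$. Since $e^v\le1+2v$ on $[0,1]$, we have $\mathsf Ee^{\Phi}\le e^{2n^3}$.

There are at most $e^{\kappa n^3}$ pairs $(\mathbf a,\mathbf b)$. By Markov's inequality and the union bound, with probability at least $1-e^{-n^3}$ all of them satisfy $\Phi\le(\kappa+3)n^3$. Fix such a realization.

*Step 2 (Sampling a grid):* Given $A,B,\tilde Z,J$, put
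$$\mathcal L_1(a)=\{j\in\mathcal J:\ P_{J|A}(j|a)\ge n^{-5}\text{ or }P_J(j)\ge n^{-5}\},$$
$$\mathcal L_2(b)=\{j\in\mathcal J:\ P_{J|B}(j|b)\ge n^{-5}\}.$$
Each list has at most $2n^5$ elements. Let $\varepsilon$ be the probability that $J$ is nonzero and in neither list.

Draw independent copies $A_1,\dots,A_L$ of $A$ and $B_1,\dots,B_L$ of $B$. Given these, draw $J_{kl}$ independently from $P_{J|AB}(\cdot|A_k,B_l)$. For $j\neq0$ we have $P_{J|AB}(j|a,b)\le V(D_j|a,b)$. By Step 1, the expected number of distinct nonzero entries of the grid is at most $(\kappa+3)n^3$.

Condition on $(A_k,B_l,J_{kl})=(a,b,j)$, where $j$ is nonzero and in neither list. The probability that $j$ occurs in another cell is at most
$$LP_{J|A}(j|a)+LP_{J|B}(j|b)+L^2P_J(j)\le2n^{-3}+n^{-1}\le\tfrac12 .$$
So the expected number of distinct nonzero entries is at least $L^2\varepsilon/2$. Comparing the two bounds gives $\varepsilon\le2(\kappa+3)/n$. ∎

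*Proof of Lemma 2:* Call an event $\{A_1\in S_1,\dots,A_h\in S_h\}$ a *box*. Among boxes of positive probability, choose $\Sigma$ to maximize $\Pr(E\cap\Sigma)/\Pr(\Sigma)^{1-\eta}$. Put $E^*=E\cap\Sigma$. Comparison with the whole space gives
$$\Pr(E)\le\Pr(E^*)/\Pr(\Sigma)^{1-\eta}\le\Pr(E^*)^{\eta}.$$
For any box $\Sigma'\subseteq\Sigma$, maximality gives
$$\Pr(\Sigma'|E^*)\le\Pr(\Sigma'|\Sigma)^{1-\eta}\le\Pr(\Sigma'|\Sigma)+\eta.$$
Prescribing the values of $f_1(A_1),\dots,f_h(A_h)$ inside $\Sigma$ defines such a box, and the variables remain independent given $\Sigma$. ∎

### C. Proof of Lemma 3

Given $A$, draw a conditionally independent copy of all the other variables in the coupling, and mark the copies with primes. Then $A,B,B'$ are independent, and there are four tags $T_1,T_2,T_1',T_2'$.

We say that a tag is *assigned* to $A$, $B$ or $B'$ on an event $E$ if it equals a function of that input throughout $E$. The next lemma passes from blocks to single letters.

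**Lemma 4.** Suppose that for infinitely many $n$ there is an event $E\subseteq G$ with $\Pr(E)\ge n^{-25}$, on which some of the four tags are assigned to inputs in a fixed pattern. Then there are random letters $\mathsf a,\mathsf b,\mathsf b'$ for the three inputs and $\mathsf x,\mathsf y,\mathsf x',\mathsf y'$ for the four tags such that:

1. Group each of $\mathsf a,\mathsf b,\mathsf b'$ with the letters of the tags assigned to its input. The three groups are independent.
2. If two of the four tags differ throughout $E$ for all these $n$, their letters are independent and uniform. In particular, $(\mathsf x,\mathsf y)$ and $(\mathsf x',\mathsf y')$ are uniform.
3. $\mathsf E[W(\cdot|\mathsf a,\mathsf b)\mid\mathsf x,\mathsf y,\mathsf x',\mathsf y']=W(\cdot|\mathsf x,\mathsf y)$. If also $E\subseteq G'$, then $\mathsf E[W(\cdot|\mathsf a,\mathsf b')\mid\mathsf x,\mathsf y,\mathsf x',\mathsf y']=W(\cdot|\mathsf x',\mathsf y')$.

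*Proof:* For $k\le m$, write $\mathbf c_k=(X_k,Y_k,X'_k,Y'_k)$ for the $k$-th letters of the four tag words.

*Step 1 (Independence):* Apply Lemma 2 to $A,B,B'$ with $\eta=1/\log n$. Then $\Pr(E^*)\ge\exp(-25\log^2n)$. For every $k$, the law of the three groups of $k$-th letters given $E^*$ is within $O(\eta)$ of a product law.

*Step 2 (Uniformity):* We use the averaging argument behind Plotkin's bound. Let $S,S'$ be two of the tags that differ throughout $E$. Let $p_k$ be the law of $(c_k(S),c_k(S'))$ given $E^*$, and let $p_{\rm u}$ be the uniform law on the same alphabet, of size $D$.

Given $E^*$, each tag takes each value with probability at most $1/(N\Pr(E^*))$. Two independent samples of $(S,S')$ therefore consist of four distinct tags, except with probability at most $4/(N\Pr(E^*))$. The probability that the two samples have the same pair of $k$-th letters is $\|p_k\|_2^2=\|p_k-p_{\rm u}\|_2^2+1/D$. Hence (T3) gives
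$$\frac1m\sum_{k\le m}\|p_k-p_{\rm u}\|_2^2\le n^{-1/10}+\frac4{N\Pr(E^*)}\to0.$$

*Step 3 (The channel identity):* Fix $z\in\mathcal Z$ and a value $\mathbf c$ of the four letters. Put
$$\delta_k=\mathsf E\big[\mathbf 1\{\mathbf c_k=\mathbf c\}\big(W(z|A_k,B_k)-W(z|X_k,Y_k)\big)\,\big|\,E^*\big],$$
and let $\sigma_k$ be the sign of $\delta_k$. On $G$, the difference in parentheses equals $\xi_k-\tilde\xi_k$, where
$$\xi_k=\mathbf 1\{Z_k=z\}-W(z|X_k,Y_k),\qquad\tilde\xi_k=\mathbf 1\{\tilde Z_k=z\}-W(z|A_k,B_k).$$

Under the original law, the $\xi_k$ are independent and centered given $(X^n,Y^n)$. So are the $\tilde\xi_k$ given $(A,B)$. For fixed weights $w_k\in[-1,1]$, Hoeffding's inequality gives
$$\Pr\Big\{\Big|\sum_{k\le m}w_k\xi_k\Big|>mn^{-1/10}\Big\}\le2\exp(-2n^{3/10}),$$
and the same bound holds for $\tilde\xi_k$. The vector $(\sigma_k\mathbf 1\{\mathbf c_k=\mathbf c\})_{k\le m}$ takes at most $N^4$ values. A union bound over these values gives
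$$\frac1m\sum_{k\le m}|\delta_k|\le2n^{-1/10}+\frac{4N^4\exp(-2n^{3/10})}{\Pr(E^*)}\to0.$$
If $E\subseteq G'$, the same argument applies to the primed copy.

*Step 4 (The limit):* Steps 2 and 3 involve a bounded number of nonnegative discrepancies at each position. Choose $k=k_n$ at which their sum is at most its average over $k\le m$. Along a subsequence, the law of $(A_k,B_k,B_k',\mathbf c_k)$ given $E^*$ converges. The limit has properties 1 to 3. ∎

*Proof of Lemma 3:* If an input carries a tag, then fixing the tag's position in the list assigns the tag to that input. There are at most $n^6$ positions.

a) Suppose the event is not negligible. Fixing two positions gives, for infinitely many $n$, an event as in Lemma 4 on which $T_1$ and $T_2$ are assigned to $B$. Then $\mathsf a$ is independent of $(\mathsf b,\mathsf x,\mathsf y)$, and $(\mathsf x,\mathsf y)$ has full support. Writing $p$ for the laws of the letters, property 3 gives
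$$W(\cdot|x,y)=\sum_{a,b}p(a)\,p(b|x,y)\,W(\cdot|a,b)\quad\text{for all }x,y.$$
By Property 1 a), sender 1 is dispensable, a contradiction.

b) Suppose the event is not negligible. In the same way we obtain letters with $(\mathsf a,\mathsf y)$ independent of $(\mathsf b,\mathsf x)$. Hence
$$W(\cdot|x,y)=\sum_{a,b}p(a|y)\,p(b|x)\,W(\cdot|a,b)\quad\text{for all }x,y.$$
This is (3), a contradiction.

c) By Property 1, $C>0$, and $\mathcal F_1,\mathcal F_2$ have a common dimension $\rho$. Since they contain the constants and $C>0$, we have $\rho\ge2$.

Apply (L2), and apply part a) to both senders. We obtain an event $G_0\subseteq G$, with $G\setminus G_0$ negligible, on which each tag is carried and neither input carries both. On $G_0$, one tag $S_A$ is carried by $A$ alone, and the other tag $S_B$ by $B$ alone. We claim that
$$\Pr\{G_0\cap G_0',\ S_A\ne S_A'\}\to0.\tag{8}$$

Suppose (8) fails. Fix the senders to which $S_A$ and $S_A'$ belong, and fix the positions of all four tags in their lists. There are at most $4n^{24}$ choices, so Lemma 4 applies. Denote the letters of $S_A,S_A',S_B,S_B'$ by $\mathsf s,\mathsf s',\mathsf v,\mathsf v'$. The groups
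$$(\mathsf a,\mathsf s,\mathsf s'),\qquad(\mathsf b,\mathsf v),\qquad(\mathsf b',\mathsf v')$$
are independent, and $(\mathsf s,\mathsf s')$, $\mathsf v$ and $\mathsf v'$ are uniform.

Define a linear map $\Gamma$ on $\mathcal F_1$ by
$$(\Gamma f)(s,s')=\mathsf E[f(\mathsf a)\mid\mathsf s=s,\ \mathsf s'=s'].$$
For each $v$ and $z$, the function $f(a)=\sum_bp(b|v)W(z|a,b)$ lies in $\mathcal F_1$. By independence and property 3,
$$(\Gamma f)(s,s')=\begin{cases}W(z|s,v),&\text{if }S_A\text{ is a tag of sender 1},\\ W(z|v,s),&\text{if }S_A\text{ is a tag of sender 2}.\end{cases}$$
So the image of $\Gamma$ contains a $\rho$-dimensional space of functions of $s$ alone. By the primed identity, it also contains a $\rho$-dimensional space of functions of $s'$ alone. These two spaces share only the constants. Therefore $\rho\ge2\rho-1$, which contradicts $\rho\ge2$. This proves (8).

Put $\pi_a(t)=\Pr\{G_0,\ S_A=t\mid A=a\}$, and let $\tau_1(a)$ maximize $\pi_a$. Put $\varepsilon_a=\sum_{t\ne\tau_1(a)}\pi_a(t)$. Given $A=a$, the event in (8) has probability
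$$\sum_t\pi_a(t)\sum_{t'\ne t}\pi_a(t')\ge\varepsilon_a\sum_t\pi_a(t)\ge\varepsilon_a^2 .$$
By (8) and the Cauchy–Schwarz inequality, $\Pr\{G_0,\ S_A\ne\tau_1(A)\}=\mathsf E\,\varepsilon_A\to0$.

Interchanging the senders gives a map $\tau_2$ with $\Pr\{G_0,\ S_B\ne\tau_2(B)\}\to0$. These two maps have the required properties. ∎
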